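\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{\bf A Short Proof of Consistency for the Checkerboard Bernstein Estimator of a Conditional Copula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conditional copula describes how the dependence between responses changes with a covariate. Lu and Ghosh estimate it by differentiating the empirical checkerboard Bernstein copula (ECBC), and they prove almost sure consistency after averaging over a prior on the degrees. In this paper we give a short elementary proof of their theorem. Each Bernstein coefficient of the derivative is essentially a relative frequency in a block of observations with neighboring covariate values, so Hoeffding's inequality controls all the coefficients at once. No rate for the empirical copula and no estimate for derivatives of the Bernstein basis is needed. The proof replaces the Lipschitz condition by continuity and gives convergence uniformly in the covariate, boundary included. We also show that the argument covers estimated conditional margins if the true ones vary continuously with the covariate, and that this condition cannot be omitted.
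\end{abstract}

\noindent{\it Keywords:} conditional copula, empirical checkerboard Bernstein copula (ECBC), uniform consistency

\section{Introduction}

Copulas separate the dependence among random variables from their marginal behavior (see \citet{nelsen}). When a covariate is observed, both may change with its value. Let $(Y_1,Y_2)$ be a pair of responses whose conditional distribution given $X=x$ has continuous margins $F_{1x}$ and $F_{2x}$. The conditional copula $C_x$ (\citet{patton}) is determined by
\[
P(Y_1\le y_1,\,Y_2\le y_2\mid X=x)=C_x\big(F_{1x}(y_1),F_{2x}(y_2)\big).
\]

Semiparametric estimators of $C_x$, such as that of \citet{acar}, let the parameter of a chosen family depend on $x$. Among nonparametric methods, \citet{gijbels} use kernel weights, and \citet{janssen16} estimate a univariate conditional distribution by differentiating a Bernstein copula. \citet{lugho} differentiate the trivariate ECBC of \citet{ecbc} and then make the margins of the derivative uniform. Their main result, Theorem 1 of that paper, is the consistency of this estimator at each interior covariate level, with degrees of order $n^\alpha$ for random $\alpha\in(1/3,2/3)$.

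Their proof bounds the error of the copula estimate and then bounds how much differentiation magnifies it. The first bound combines a law of the iterated logarithm for the empirical copula (\citet{janssen12}) with a comparison of the empirical and checkerboard copulas (\citet{genest}). The second is an asymptotic formula for the derivatives of the Bernstein basis (\citet{janssen14}), which degenerates at the boundary. The bias is treated separately, using an approximation bound of \citet{segers} and inverse moments of the Poisson distribution. The closest later work we know is \citet{scharer}, who obtain uniform consistency for a single response, assuming only that the derivative of the copula is continuous. They also magnify the iterated logarithm bound, and they need $\alpha<1/2$, which leaves out half of the range above.

In this paper we work directly with the coefficients of the derivative. Each is an average with nonnegative weights, so the error caused by using ranks is never magnified and need only tend to zero. The only limit theorem we quote is the univariate Glivenko--Cantelli theorem. The rest follows from the inequalities of Hoeffding and Chebyshev and the Borel--Cantelli lemma. The devices themselves are classical. Conditioning on the covariates and bounding a local average is standard in nonparametric regression (\citet{stone}; \citet{devroye}), a union bound over blocks of ordered covariates is used by \citet{mosching}, and the passage from coefficients to polynomials is the argument of \citet{bernstein}. Our contribution is to observe that they suffice for the ECBC.

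\section{Model and Estimator for the Conditional Copula}

Let $(Y_{i1},Y_{i2},X_i)$, $i\ge1$, be i.i.d., with continuous margins and continuous conditional margins. Put
\[
U_i=(U_{i1},U_{i2})=\big(F_{1X_i}(Y_{i1}),F_{2X_i}(Y_{i2})\big),\qquad V_i=U_{i3}=F_X(X_i).
\]
The distribution function of $(U_i,V_i)$ is a trivariate copula $C(u,v)$, where $u=(u_1,u_2)$. We write $C_v(u|v)=\partial C(u,v)/\partial v$ for the conditional distribution function of $U_i$ given $V_i=v$. It is a copula in $u$, because each of $U_{i1}$ and $U_{i2}$ is uniform and independent of $V_i$. At $v=F_X(x)$ it is the conditional copula $C_x$.

Let $R_{ij}$ be the rank of $U_{ij}$ among $U_{1j},\dots,U_{nj}$, for $j=1,2,3$, and let $\phi(s)=\min\{\max(s,0),1\}$. The empirical checkerboard copula is
\begin{equation}\label{eq:check}
C_n^{\#}(u,v)=\frac1n\sum_{i=1}^n A_i(u)\,\phi(nv-R_{i3}+1),\qquad
A_i(u)=\prod_{j=1}^2\phi(nu_j-R_{ij}+1).
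\end{equation}
The ECBC is the Bernstein polynomial of $C_n^{\#}$ with degrees $(l_1,l_2,m)$. In the basis $P_{l,h}(s)=\binom lh s^h(1-s)^{l-h}$, its derivative in $v$ is
\begin{equation}\label{eq:deriv}
C^{\#(1)}(u|v)=\sum_{h_1=0}^{l_1}\sum_{h_2=0}^{l_2}\sum_{k=0}^{m-1}
c_{h_1,h_2,k}\,P_{l_1,h_1}(u_1)P_{l_2,h_2}(u_2)P_{m-1,k}(v),
\end{equation}
where
\begin{equation}\label{eq:coef}
c_{h_1,h_2,k}=m\left\{C_n^{\#}\Big(\frac{h_1}{l_1},\frac{h_2}{l_2},\frac{k+1}m\Big)-C_n^{\#}\Big(\frac{h_1}{l_1},\frac{h_2}{l_2},\frac km\Big)\right\}.
\end{equation}
The margins $F_1(s|v)=C^{\#(1)}(s,1|v)$ and $F_2(s|v)=C^{\#(1)}(1,s|v)$ are polynomials in $s$ whose Bernstein coefficients are nondecreasing from $0$ to $1$. They are therefore increasing bijections of $[0,1]$. The estimator of \citet{lugho} is
\begin{equation}\label{eq:est}
C^{\#}(u|v)=C^{\#(1)}\big(F_1^{-1}(u_1|v),F_2^{-1}(u_2|v)\,\big|\,v\big).
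\end{equation}
Write $\|g\|(v)=\sup_{u\in[0,1]^2}|g(u|v)|$. All proofs are in the Appendix.

\begin{theorem}\label{thm:main}
If $C_v$ is continuous on $[0,1]^3$, then
\[
E\Big(\sup_{0\le v\le1}\|C^{\#}-C_v\|(v)\Big)\stackrel{\text{a.s.}}{\longrightarrow}0\quad\text{as }n\to\infty,
\]
where $E$ averages over the prior on $(l_1,l_2,m)$ with the data held fixed.
\end{theorem}

\noindent\textbf{Remark}: Under the prior, $l_1-1$, $l_2-1$ and $m-2$ are independent. Each is $\mathrm{Poisson}(n^\alpha)$ given its own exponent $\alpha\sim\mathrm{Unif}(1/3,2/3)$. Theorem 1 of \citet{lugho} is the special case in which $C$ is absolutely continuous, $C_v$ is Lipschitz, and $v\in(0,1)$ is fixed.

\medskip
In Theorem \ref{thm:main} the ranks are those of a sample from $C$. This is also the setting of the proof in \citet{lugho}, which applies the iterated logarithm bound for such a sample. When the conditional margins are unknown, they estimate the $U_{ij}$ in a first stage, whose error does not enter their proof. Our argument can account for it.

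Let $K_j(w|v)$ be the derivative in $v$ of the copula of $(Y_j,X)$, and put $W_{ij}=F_{Y_j}(Y_{ij})$, so that $U_{ij}=K_j(W_{ij}|V_i)$ almost surely. Let $\hat K_j$ be the derivative in $v$ of the bivariate ECBC of $(Y_{ij},X_i)_{i\le n}$ with degrees $(g_j,m_j)$. The first stage computes
\[
\hat U_{ij}=\hat K_j(\hat W_{ij}|\hat V_i),\qquad j=1,2,
\]
where $\hat W_{ij}$ and $\hat V_i$ are the ranks of $Y_{ij}$ and $X_i$ divided by $n+1$. Let $\hat C^{\#}$ be the estimator (\ref{eq:est}) computed from the ranks $\hat R_{ij}$ of the $\hat U_{ij}$, with ties broken arbitrarily. The first-stage degrees may be deterministic numbers in $[n^{1/4},n^{3/4}]$. They may also be drawn independently from the priors in the Remark, in which case $E$ averages over them too.

\begin{theorem}\label{thm:two}
Suppose that $C_v$ is continuous on $[0,1]^3$ and that $K_1$ and $K_2$ are continuous on $[0,1]\times(0,1)$. Then for every compact $J\subset(0,1)$,
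\[
E\Big(\sup_{v\in J}\|\hat C^{\#}-C_v\|(v)\Big)\stackrel{\text{a.s.}}{\longrightarrow}0\quad\text{as }n\to\infty.
\]
\end{theorem}

\section{An Illustration with Estimated Margins}

One may ask whether smoothness of $C$ alone makes the two-stage estimator consistent at every interior $v$. It does not. Let $X,U_1,U_2$ be independent and uniform on $[0,1]$, and set
\begin{equation}\label{eq:example}
Y_j=\tfrac12\big\{U_j+\mathbb I(X>1/2)\big\},\qquad j=1,2.
\end{equation}
All margins and conditional margins are absolutely continuous, and $C(u,v)=u_1u_2v$.

\begin{proposition}\label{prop:example}
In model (\ref{eq:example}), let the first-stage degrees all equal $\lfloor n^{1/2}\rfloor$, or let them be drawn from the priors. Then almost surely
\[
\liminf_{n\to\infty}E\big(\|\hat C^{\#}-C_v\|(1/2)\big)>0.
\]
\end{proposition}

The first stage smooths over the jump and so fails to remove it. A second stage with a larger degree then reads the common jump as dependence. A theorem with hypotheses on $C$ alone must therefore be understood as in Theorem \ref{thm:main}, and the two-stage version needs some condition on the margins, such as the one in Theorem \ref{thm:two}.

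\section{Concluding Remarks}

The ECBC estimator of a conditional copula is consistent because its coefficients are local frequencies based on about $n/m$ observations each. The prior matters only in that it places the degrees in $[n^{1/4},n^{3/4}]$ with probability tending to one. Since the convergence is uniform over that range, the degrees may also be chosen from it by any data-dependent rule. Since it is uniform in $v$, the level $F_X(x)$ may be replaced by its empirical estimate, as is done in practice. We have not studied rates of convergence, which for the two-stage estimator would be a natural next question.

\newpage
\section*{Appendix}

We use the inequality of \citet{hoeffding} in the following form. If $\xi_1,\dots,\xi_n$ are independent with values in $[0,1]$ and means $\mu_i$, and $p_i\ge0$ are constants with sum $1$, then for every $\delta>0$,
\[
P\Big(\Big|\sum_ip_i(\xi_i-\mu_i)\Big|>\delta\Big)\le2\exp\big(-2\delta^2/\max_ip_i\big).
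\]

\noindent\underline{Proof of Theorem \ref{thm:main}}

\begin{proof}
Call the degrees \emph{moderate} if they all lie in $[n^{1/4},n^{3/4}]$. Fix $\delta>0$, and let $\omega$ be the modulus of continuity of $C_v$ in the maximum norm. We regard $C_v(\cdot|v)$ as a distribution function on $\mathbb R^2$, which does not change $\omega$. Shifts and inequalities of vectors are coordinatewise.

\medskip
\noindent\emph{Step 1: the coefficients.} Take moderate degrees and a coefficient $c=c_{h_1,h_2,k}$. Its \emph{node} is $(a,t)$, where $a=(h_1/l_1,h_2/l_2)$ and $t=k/(m-1)\in[k/m,(k+1)/m]$. By (\ref{eq:check}) and (\ref{eq:coef}),
\[
c=\sum_{i=1}^np_iA_i(a),\qquad
p_i=m\cdot\mathrm{length}\left(\Big[\frac{R_{i3}-1}n,\frac{R_{i3}}n\Big]\cap\Big[\frac km,\frac{k+1}m\Big]\right).
\]
The weights $p_i$ depend only on $V_1,\dots,V_n$, sum to $1$, and are at most $m/n\le n^{-1/4}$. In particular $0\le c\le1$.

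By the Glivenko--Cantelli theorem, almost surely for all large $n$,
\begin{equation}\label{eq:gc}
|R_{ij}/n-U_{ij}|\le\delta/2\quad\text{for all }i\le n\text{ and }j=1,2,3.
\end{equation}
Let $n$ also be so large that $n^{-1}+n^{-1/4}\le\delta/2$. Then $p_i>0$ implies $|V_i-t|\le\delta$. Moreover, $A_i(a)=1$ if $U_i\le a-\delta$, and $A_i(a)=0$ unless $U_i\le a+\delta$. Hence
\begin{equation}\label{eq:sandwich}
S^-\le c\le S^+,\qquad S^\pm=\sum_{i=1}^np_i\,\mathbb I(U_i\le a\pm\delta).
\end{equation}
Given $V_1,\dots,V_n$, the indicators in each sum are independent, and $S^\pm$ has mean $M^\pm=\sum_ip_iC_v(a\pm\delta|V_i)$. By Hoeffding's inequality,
\[
P(|S^\pm-M^\pm|>\delta)\le2\exp(-2\delta^2n^{1/4}).
\]
There are at most $n^6$ choices of $(l_1,l_2,m,h_1,h_2,k)$, and $\sum_nn^6\exp(-2\delta^2n^{1/4})<\infty$. By the Borel--Cantelli lemma, almost surely none of these deviations occurs for large $n$. Also $|M^\pm-C_v(a|t)|\le\omega(\delta)$, because only indices with $|V_i-t|\le\delta$ contribute. Thus almost surely, for all large $n$, all moderate degrees and all nodes,
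\begin{equation}\label{eq:node}
|c-C_v(a|t)|\le\delta+\omega(\delta).
\end{equation}

\noindent\emph{Step 2: the polynomial.} Let $e_n$ be the supremum of $|C^{\#(1)}(u|v)-C_v(u|v)|$ over all $(u,v)$ and all moderate degrees. By (\ref{eq:deriv}), $C^{\#(1)}(u|v)$ is the mean of the coefficient at a random node, whose coordinates are binomial proportions with means $u_1,u_2,v$ and variances at most $1/\{4(n^{1/4}-1)\}$. If the node is within $\delta$ of $(u,v)$, then (\ref{eq:node}) gives $|c-C_v(u|v)|\le\delta+2\omega(\delta)$. Otherwise this difference is at most $1$. Chebyshev's inequality therefore gives, almost surely for large $n$,
\[
e_n\le\delta+2\omega(\delta)+\frac3{4\delta^2(n^{1/4}-1)}.
\]
Letting $n\to\infty$, and then $\delta\to0$ along a sequence, we obtain $e_n\to0$ almost surely.

\medskip
\noindent\emph{Step 3: the margins and the prior.} For moderate degrees put $s_j=F_j^{-1}(u_j|v)$. Since $C_v(\cdot|v)$ has uniform margins, $|u_j-s_j|=|F_j(s_j|v)-s_j|\le e_n$. For the same reason $C_v(\cdot|v)$ is $1$-Lipschitz in each coordinate, so
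\[
|C^{\#}(u|v)-C_v(u|v)|\le|C^{\#(1)}(s|v)-C_v(s|v)|+|C_v(s|v)-C_v(u|v)|\le3e_n.
\]
For any other degrees the left side is at most $1$. By Chebyshev's inequality, a Poisson variable with mean $\lambda\in[n^{1/3},n^{2/3}]$ falls outside $[\lambda/2,3\lambda/2]$ with probability at most $4n^{-1/3}$. For large $n$ the three degrees are thus moderate except with prior probability at most $12n^{-1/3}$, and
\[
E\Big(\sup_{0\le v\le1}\|C^{\#}-C_v\|(v)\Big)\le3e_n+12n^{-1/3}\stackrel{\text{a.s.}}{\longrightarrow}0.\qedhere
\]
\end{proof}

The remaining two proofs concern only the extension to estimated margins. In both, limits hold almost surely and uniformly over the moderate degrees under consideration, in both stages.

\medskip
\noindent\underline{Proof of Theorem \ref{thm:two}}

\begin{proof}
Steps 1 and 2 above work equally with one response, and they do not use that the conditional margins are uniform. They are also local. The bound at $v$ uses only nodes with $|t-v|\le\delta$. It therefore needs continuity of the conditional distribution function only at covariate levels within $2\delta$ of $v$, and it needs (\ref{eq:gc}) for the responses only when $|V_i-v|\le2\delta$. Nothing else is required of the response ranks, since they do not appear in $S^\pm$.

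Applied to the sample $(W_{ij},V_i)_{i\le n}$, these steps show that $\hat K_j\to K_j$ uniformly on $[0,1]\times I$ for each compact $I\subset(0,1)$. By the Glivenko--Cantelli theorem and the continuity of $K_j$, for each such $I$,
\begin{equation}\label{eq:first}
\max_{i:\,V_i\in I}|\hat U_{ij}-U_{ij}|\to0.
\end{equation}
Taking $I=[\eta,1-\eta]$ with $\eta>0$ small, we find that eventually $|\hat U_{ij}-U_{ij}|\le\eta$ for all but at most $3\eta n$ indices. The empirical distribution function $\hat G_j$ of the $\hat U_{ij}$ is then eventually within $5\eta$ of the uniform one. Since $\eta$ is arbitrary and $\hat G_j(\hat U_{ij}-)\le\hat R_{ij}/n\le\hat G_j(\hat U_{ij})$,
\begin{equation}\label{eq:ranks}
\max_{i\le n}|\hat R_{ij}/n-\hat U_{ij}|\to0.
\end{equation}
By (\ref{eq:first}) and (\ref{eq:ranks}), the ranks $\hat R_{ij}$ eventually satisfy (\ref{eq:gc}) for all $i$ with $V_i$ in a compact neighborhood of $J$ in $(0,1)$. Steps 1--3 now apply to $\hat C^{\#}$ for $v\in J$, with at most seven random degrees instead of three.
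\end{proof}

\noindent\underline{Proof of Proposition \ref{prop:example}}

\begin{proof}
Consider moderate degrees with $m_1,m_2\le n^{1/2}$ and $m\ge n^{3/5}$. The prior probability of this event tends to $1/5$ for the fixed first-stage degrees and to $1/20$ for the random ones. Let $H^-$ and $H^+$ be the uniform distribution functions on $[0,1/2]^2$ and $[1/2,1]^2$. They are the conditional distribution functions of $Y_i=(Y_{i1},Y_{i2})$ for $X_i\le1/2$ and $X_i>1/2$. Their average $H$ is a copula with $H(1/2,1/2)=1/2$, whereas $C_v(1/2,1/2|v)=1/4$. So it suffices to show that $\hat C^{\#}(\cdot|1/2)\to H$ for these degrees.

Let $N$ be the number of $i\le n$ with $X_i\le1/2$. Hoeffding's inequality and the Borel--Cantelli lemma give $N/n-1/2=o(n^{-3/8})$. Let $q$ be the covariate degree of either stage. A block $[k/q,(k+1)/q]$ to the left of $N/n$ gives weight only to observations with $X_i\le1/2$, and a block to the right only to those with $X_i>1/2$. At most one block is of neither kind. If $\sqrt q\,(v-1/2)\to0$, then also $\sqrt q\,(v-N/n)\to0$. By the central limit theorem, the weights $P_{q-1,k}(v)$ then give mass $1/2+o(1)$ to the blocks on each side.

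In the first stage $W_{ij}=Y_{ij}$. By Step 1, the coefficients on the two sides approximate the margins of $H^-$ and $H^+$, respectively. Averaging as in Step 2, and using $\sqrt{m_j}\,n^{-2/7}\to0$, we get $\hat K_j(w|v)\to w$ uniformly in $w$ and in $|v-1/2|\le3n^{-2/7}$. Next, (\ref{eq:ranks}) still holds, by the same proof with $I=[0,1]\setminus(1/2-\eta,1/2+\eta)$. Consequently $\hat R_{ij}/n-Y_{ij}\to0$ uniformly over the $i$ with $|R_{i3}/n-1/2|\le2n^{-2/7}$.

In the second stage, (\ref{eq:sandwich}) therefore holds with $Y_i$ in place of $U_i$ at every node with $|t-1/2|\le n^{-2/7}$. By Step 1, the coefficients at these nodes are $H^-(a)+o(1)$ on the left and $H^+(a)+o(1)$ on the right. At $v=1/2$ the other nodes have total mass at most $n^{4/7}/\{4(m-1)\}\to0$. Averaging again, the derivative at $v=1/2$ converges uniformly to $H$. Since $H$ is a copula, the first part of Step 3 gives $\hat C^{\#}(\cdot|1/2)\to H$.
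\end{proof}

\end{document}
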